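\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\J}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The number of extremals of convex quadratic delta-nabla problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the product of a delta and a nabla integral whose Lagrangians are
quadratic, with coefficients continuous in time. Suppose that both integrals
are positive and that their second variations are positive definite, with
relative condition number at most $\gamma$. We find the largest possible number
of solutions of the Euler-Lagrange equations. On every time scale with
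$1\le n\le\infty$ interior points it is $2k-1$, where $k\le n+1$ is the largest
integer such that $k=2$ or $\cot^4(\pi/2k)<\gamma$. It is attained by problems
with $k$ global minimizers. No bound in terms of $\gamma$ holds for convex
quartic Lagrangians.
\end{abstract}

\section{Introduction}

The delta-nabla calculus of variations of Malinowska and Torres \cite{MT}
deals with functionals on a time scale of the form
\begin{equation}
\label{eq:J}
\begin{split}
\J(y)&=\J_\Delta(y)\,\J_\nabla(y)\\
&=\left(\int_a^b L_\Delta\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t\right)
\left(\int_a^b L_\nabla\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t\right).
\end{split}
\end{equation}
It contains the delta theory \cite{Bohner}, the nabla theory \cite{MartinsT},
and the products of ordinary integrals studied in \cite{CLP}. Put
$[y](t)=(t,y^\sigma(t),y^\Delta(t))$, $\{y\}(t)=(t,y^\rho(t),y^\nabla(t))$, and
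\begin{align*}
f(t)&=\partial_3L_\Delta[y](t)-\int_a^t\partial_2L_\Delta[y](\tau)\Delta\tau,\\
g(t)&=\partial_3L_\nabla\{y\}(t)-\int_a^t\partial_2L_\nabla\{y\}(\tau)\nabla\tau.
\end{align*}
The Euler-Lagrange equations of \cite{MT} are
\begin{align}
\J_\nabla(y)f(\rho(t))+\J_\Delta(y)g(t)&=\text{const},
\quad t\in[a,b]_\kappa,\label{eq:EL1}\\
\J_\nabla(y)f(t)+\J_\Delta(y)g(\sigma(t))&=\text{const},
\quad t\in[a,b]^\kappa.\label{eq:EL2}
\end{align}
They have been extended to isoperimetric problems \cite{MTiso} and to general
compositions of integrals \cite{DT}.

For a sum of a delta and a nabla integral with convex Lagrangians, every
solution of the Euler-Lagrange equation is a minimizer
\cite[Theorem~10]{GMT}. For the product, sufficient conditions are listed as an
open problem in \cite[Section~6]{MTiso}. A product of convex functions may have
several local minima, so the natural measure of the strength of
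\eqref{eq:EL1}--\eqref{eq:EL2} is the number of candidates that they leave.

The closest earlier results come from statistics. If the time scale has $n$
interior points and the Lagrangians are quadratic, then \eqref{eq:J} is a product
of two quadratic polynomials in $n$ variables. A generic such product has $2n+1$
complex critical points outside its zero set. Buot, Ho\c{s}ten and Richards
\cite{BHR} derived this from \cite{CHKS} in their study of the Behrens-Fisher
problem. Similarly, a mixture of two normal densities on $\mathbb{R}^n$ has at
most $n+1$ modes \cite{RR}. Bounds of this kind grow as the time scale is
refined, and they say nothing about a real interval or any other infinite time
scale.

Here we show that, for positive and strictly convex quadratic factors, the
number of candidates is controlled by the relative condition number $\gamma$ of
their second variations. We determine its exact maximum for each $\gamma$ and
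each time scale (Theorem~\ref{thm:main}). On infinite time scales the maximum is
$\pi\gamma^{1/4}+O(1)$. We know of no earlier bound in terms of $\gamma$, even in
finite dimension. We also show that the count can be infinite when the second
variations are not comparable (Example~\ref{ex:cont}), and exponential in $n$ for
convex quartic Lagrangians whose integrals have equal second variations
(Proposition~\ref{prop:quartic}).

\section{Our goal}

Throughout, $[a,b]$ is an interval of a time scale, regarded as a time scale in
its own right. It has $n$ points other than $a$ and $b$, where
$1\le n\le\infty$; we call them interior points. As in \cite{MT}, we write
$y\in C^1_\diamond$ when $y^\Delta$ is continuous on $[a,b]^\kappa$ and
$y^\nabla$ is continuous on $[a,b]_\kappa$. We study the problem
\begin{equation}
\label{eq:P}
\J(y)\longrightarrow\min,\qquad y\in C^1_\diamond,\quad y(a)=y_a,\quad y(b)=y_b,
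\end{equation}
for real-valued $y$. Functions that satisfy these constraints are
\emph{admissible}, and differences of admissible functions are
\emph{variations}. An \emph{extremal} is an admissible solution of
\eqref{eq:EL1} and \eqref{eq:EL2}. Weak local minimizers are taken with respect
to the norm of \cite{MT}, which is the sum of the supremum norms of $y^\sigma$,
$y^\rho$, $y^\Delta$ and $y^\nabla$.

\begin{definition}
\label{def:Q}
Let $1\le\gamma<\infty$. Problem \eqref{eq:P} belongs to the class
$\mathcal{Q}(\gamma)$ if:
\begin{enumerate}
\item[(i)] $L_\Delta(t,y,v)$ and $L_\nabla(t,y,v)$ are polynomials of degree at
most two in $(y,v)$, with coefficients continuous in $t$;
\item[(ii)] $\J_\Delta(y)>0$ and $\J_\nabla(y)>0$ for all admissible $y$;
\item[(iii)] there is $c>0$ such that, for all variations $\eta\ne0$,
\[
0<c\,Q_\nabla(\eta)\le Q_\Delta(\eta)\le\gamma c\,Q_\nabla(\eta),
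\]
where $Q_\Delta(\eta)$ and $Q_\nabla(\eta)$ are the coefficients of
$\varepsilon^2$ in $\J_\Delta(y+\varepsilon\eta)$ and
$\J_\nabla(y+\varepsilon\eta)$.
\end{enumerate}
\end{definition}

\begin{remark}
Example~1 of \cite{MT}, in which $L_\Delta=L_\nabla=v^2$, belongs to
$\mathcal{Q}(1)$. In every class $\mathcal{Q}(\gamma)$ the two factors are
strictly convex, so each of them alone has at most one extremal.
\end{remark}

We ask: \emph{how many extremals, and how many minimizers, can a problem in
$\mathcal{Q}(\gamma)$ have on a given time scale?}

\section{Preliminaries on extremals and reactance functions}

The tools in this section are essentially known. We prove the lemmas in the form
in which they will be used.

If $y^\Delta$ is continuous, then $y^\nabla=(y^\Delta)^\rho$ on $[a,b]_\kappa$.
If $y^\nabla$ is continuous, then $y^\Delta=(y^\nabla)^\sigma$ on $[a,b]^\kappa$
\cite[Theorems~2.5 and 2.6]{AG}. The delta integral is the integral with respect
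to Lebesgue measure on the time scale plus a mass $\sigma(t)-t$ at each
right-scattered point $t$ \cite{CV}. For the nabla integral this mass sits at
$\sigma(t)$. Thus, for bounded Borel functions $h$,
\begin{equation}
\label{eq:shift}
\int_a^b h(t)\nabla t=\int_a^b h(\sigma(t))\Delta t.
\end{equation}

Call an admissible $y$ \emph{stationary} if
$\frac{d}{d\varepsilon}\J(y+\varepsilon\eta)|_{\varepsilon=0}=0$ for every
variation $\eta$. Weak local minimizers are clearly stationary.

\begin{lemma}{\rm (cf.\ \cite{MT}).}
\label{lem:stat}
Every extremal is stationary. If $n<\infty$, the converse holds.
\end{lemma}

\begin{proof}
By integration by parts and \eqref{eq:shift}, the first variation equals
\[
\J_\nabla(y)\int_a^b f\eta^\Delta\Delta t+\J_\Delta(y)\int_a^b g\eta^\nabla\nabla t
=\int_a^b\left(\J_\nabla(y)f+\J_\Delta(y)g^\sigma\right)\eta^\Delta\Delta t.
\]
This vanishes under \eqref{eq:EL2}. If $n<\infty$, then $\eta^\Delta$ is an
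arbitrary function with zero integral, so stationarity gives \eqref{eq:EL2}.
Evaluating \eqref{eq:EL2} at $\rho(t)$ then gives \eqref{eq:EL1}.
\end{proof}

The next lemma uses the standard parametrization of multiplicative programming.

\begin{lemma}{\rm (Reduction to one variable, cf.\ \cite{KK}).}
\label{lem:red}
Let $A,B,p_i>0$, $c_i\in\mathbb{R}$, and
\begin{equation}
\label{eq:FG}
F(x)=A+\sum_{i=1}^dp_i(x_i-c_i)^2,\qquad G(x)=B+\sum_{i=1}^dx_i^2,
\end{equation}
\begin{equation}
\label{eq:psi}
\psi(w)=\frac Aw+Bw+\sum_{i=1}^d\frac{p_ic_i^2\,w}{w^2+p_i}.
\end{equation}
Then $x\mapsto\sqrt{F(x)/G(x)}$ is a bijection from the critical points of $FG$
in $\mathbb{R}^d$ onto those of $\psi$ in $(0,\infty)$. It sends local minimizers
to local minimizers, and the global minimizers correspond to each other.
\end{lemma}

\begin{proof}
For $w>0$, the only critical point of $F/w+wG$ is its minimizer $x(w)$, given by
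$x_i(w)=p_ic_i/(p_i+w^2)$. The minimum is $\psi(w)$. Hence $\psi'(w)$ is the value
of $G-F/w^2$ at $x(w)$. On the other hand, $x$ is critical for $FG$ if and only
if $x=x(w)$ with $w^2=F(x)/G(x)$. This gives the bijection, and
$\psi=2\sqrt{FG}$ at corresponding critical points. The claims about minimizers
follow from
\[
\psi(w)\ge2\sqrt{(FG)(x(w))},\qquad
2\sqrt{(FG)(x)}\ge\psi\left(\sqrt{F(x)/G(x)}\right).\qedhere
\]
\end{proof}

Borrowing a term from circuit theory, we call
\[
\psi(w)=\frac Aw+Bw+\sum_{i=1}^d\frac{r_iw}{w^2+s_i^2},\qquad
A,B,r_i>0,\quad 0<s_1<\dots<s_d,
\]
a \emph{reactance function} with \emph{frequencies} $s_1,\dots,s_d$ (possibly
$d=0$). The function \eqref{eq:psi} is of this type, and its frequencies are among
the numbers $\sqrt{p_i}$. The numerator of $\psi'$ has degree $2d+1$ in $w^2$.
Also $\psi'$ is negative near $0$ and positive near $+\infty$. Therefore
\begin{equation}
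\label{eq:count}
\text{$\psi'$ has $2m+1$ positive zeros, with multiplicity, for some $0\le m\le d$.}
\end{equation}

The following functions are of the kind that Newman \cite{Newman} used to
approximate $|x|$.

\begin{lemma}
\label{lem:newman}
Let $k\ge2$, $w_1,\dots,w_k>0$, $P(w)=\prod_j(w+w_j)^2$ and
$\vartheta(s)=2\sum_j\arctan(s/w_j)$. Then
\[
\psi_P(w)=\frac{P(w)+P(-w)}{P(w)-P(-w)}
\]
is a reactance function with $k-1$ frequencies, given by $\vartheta(s_i)=i\pi$.
On $(0,\infty)$ one has $\psi_P\ge1$, with equality exactly at the points $w_j$.
\end{lemma}

\begin{proof}
The argument $\vartheta(s)$ of $P(\ii s)$ increases from $0$ to $k\pi$ on
$(0,\infty)$, and $\psi_P(\ii s)=-\ii\cot\vartheta(s)$. The denominator has degree
$2k-1$, so its zeros are exactly $0$ and $\pm\ii s_i$. The residues of $\psi_P$
there are $1/\vartheta'(0)>0$ and $1/\vartheta'(s_i)>0$. Since $\psi_P$ is odd and
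$\psi_P(w)\sim w/(2\sum_jw_j)$ at infinity, it is a reactance function. The last
claim follows from $0\le P(-w)<P(w)$ for $w>0$.
\end{proof}

Rational functions with prescribed critical points can be found by the
electrostatic method of Stieltjes; see Semmler and Wegert \cite{SW}.

\begin{lemma}{\rm (Prescribed critical points, cf.\ \cite{SW}).}
\label{lem:stieltjes}
Let $m\ge1$ and $z_1,\dots,z_{2m+1}\in\mathbb{R}$. For $u_1<\dots<u_m$ put
\[
R(w)=\frac{\prod_{j=1}^{2m+1}(w^2-e^{2z_j})}{w^2\prod_{i=1}^m(w^2+e^{2u_i})^2}.
\]
All residues of $R$ vanish if and only if
\begin{equation}
\label{eq:equil}
\sum_{j=1}^{2m+1}\tanh(u_i-z_j)=2\sum_{l\ne i}\coth(u_i-u_l),\qquad i=1,\dots,m.
\end{equation}
This system has a solution. For any solution, $R$ is the derivative of a
reactance function with frequencies $e^{u_1},\dots,e^{u_m}$.
\end{lemma}

\begin{proof}
The residue at $0$ vanishes because $R$ is even. The residue at
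$\zeta=\pm\ii e^{u_i}$ vanishes if and only if the logarithmic derivative of
$(w-\zeta)^2R(w)$ vanishes at $\zeta$. Multiplied by $\zeta$, that derivative is
\[
\sum_j\left(1+\tanh(u_i-z_j)\right)-3-2\sum_{l\ne i}\left(1+\coth(u_i-u_l)\right).
\]
The constants cancel, and we get \eqref{eq:equil}.

System \eqref{eq:equil} says that $u$ is a critical point of
\[
E(u)=\sum_{i,j}\log\cosh(u_i-z_j)-2\sum_{i<l}\log\sinh(u_l-u_i).
\]
We have $E(u)\ge3\sum_i|u_i|-\text{const}$, and $E\to+\infty$ when two coordinates
collide. So $E$ attains its minimum on $\{u_1<\dots<u_m\}$.

If the residues vanish, $R$ has an odd rational primitive $\Psi$, and
$\Psi(w)\sim w$ at infinity. At each double pole of $R$ the leading Laurent
coefficient is negative, because the numerator has an odd number of negative
factors there. Hence all residues of $\Psi$ at its finite poles are positive.
\end{proof}

A reactance function $\psi$ maps the half-plane $\mathbb{H}=\{\re w>0\}$ into
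itself. Put
\[
D_\psi(w)=\frac{|\psi'(w)|\,\re w}{\re\psi(w)},\qquad
h(s)=\frac{\psi(\ii s)}{\ii}=-\frac As+Bs+\sum_i\frac{r_is}{s_i^2-s^2}.
\]
For real $s$ other than a pole, $h'(s)>0$. Taylor's formula for
$\psi(\varepsilon+\ii s)=\ii h(s-\ii\varepsilon)$ gives
\[
\re\psi=\varepsilon h'-\frac{\varepsilon^3}6h'''+O(\varepsilon^5),\qquad
|\psi'|=h'-\frac{\varepsilon^2}2\left(h'''-\frac{(h'')^2}{h'}\right)+O(\varepsilon^4).
\]
So, locally uniformly in $s$ away from the poles,
\begin{equation}
\label{eq:schwarzian}
D_\psi(\varepsilon+\ii s)=1-\frac{\varepsilon^2}3Sh(s)+O(\varepsilon^4),\qquad
Sh=\frac{h'''}{h'}-\frac32\left(\frac{h''}{h'}\right)^2.
\end{equation}
Here $Sh$ is the Schwarzian derivative. Our last tool is a special case of
Nehari's extension of the Schwarz lemma.

\begin{lemma}{\rm (The Nehari-Schwarz lemma \cite{Nehari,KR}).}
\label{lem:nehari}
If $\psi$ and $\Psi$ are reactance functions and $\psi'/\Psi'$ is holomorphic in
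$\mathbb{H}$, then $D_\psi\le D_\Psi$ in $\mathbb{H}$.
\end{lemma}

\begin{proof}
By \eqref{eq:schwarzian}, $D_\psi\to1$ at the boundary points of $\mathbb{H}$
that are not poles. The same holds at the finite poles, since
$D_\psi=D_{1/\psi}$ and the expansion applies there to $1/\psi$. It holds at
$\infty$ by the substitution $w\mapsto1/w$. Likewise $D_\Psi\to1$. Thus
\[
U=\log(D_\psi/D_\Psi)=\log|\psi'/\Psi'|+\log\re\Psi-\log\re\psi
\]
tends to $0$ at the boundary, and $e^U$ is continuous in $\mathbb{H}$. On the open
set $\{U>0\}$ the Laplacian of $U$ is $(D_\psi^2-D_\Psi^2)/(\re w)^2\ge0$. By the
maximum principle this set is empty.
\end{proof}

\section{Main Result}

For $k\ge2$ let $\gamma_k=\cot^4\frac{\pi}{2k}$. Let $K(\gamma)$ be the largest
integer $k\ge2$ such that $k=2$ or $\gamma_k<\gamma$. Explicitly,
\[
K(\gamma)=\max\left\{2,\ \left\lceil\frac{\pi}{2\arctan\gamma^{-1/4}}\right\rceil-1\right\}.
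\]

\begin{theorem}{\rm (The sharp number of extremals).}
\label{thm:main}
Let $[a,b]$ be any time scale interval with $1\le n\le\infty$ interior points,
let $1\le\gamma<\infty$, and put $k=\min\{K(\gamma),n+1\}$.
\begin{enumerate}
\item[(i)] A problem in $\mathcal{Q}(\gamma)$ has at most $2k-1$ extremals and at
most $k$ weak local minimizers.
\item[(ii)] There is a problem in $\mathcal{Q}(\gamma)$ on $[a,b]$, with
Lagrangians that are positive and convex in $(y,v)$, which has exactly $2k-1$
extremals. Exactly $k$ of them are global minimizers.
\end{enumerate}
\end{theorem}

\begin{remark}
The first thresholds are $\gamma_3=9$, $\gamma_4=17+12\sqrt2$ and
$\gamma_5=45+20\sqrt5$, and $K(\gamma)=\frac\pi2\gamma^{1/4}+O(1)$. The bound
$2n+1$ contained in (i) is the real counterpart of the count in \cite{BHR}. The
new part is the dependence on $\gamma$ and its sharpness.
\end{remark}

To prove (i) we show that a reactance function with many positive critical points
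has widely spread frequencies. Proposition~\ref{prop:compare} compares it with the
function of Lemma~\ref{lem:stieltjes}. Proposition~\ref{prop:spread} shows that
the spread of the latter is smallest when all the critical points coincide.

\begin{proposition}
\label{prop:compare}
Let $\psi$ and $\Psi$ be reactance functions with frequencies $s_1<\dots<s_d$ and
$\tilde s_1<\dots<\tilde s_m$, where $d,m\ge1$. If $\psi'/\Psi'$ is holomorphic in
$\mathbb{H}$, then $s_1\le\tilde s_1$ and $s_d\ge\tilde s_m$.
\end{proposition}

\begin{proof}
Suppose that $s_1>\tilde s_1$. Let $h(s)=\psi(\ii s)/\ii$ and
$H(s)=\Psi(\ii s)/\ii$. By Lemma~\ref{lem:nehari} and \eqref{eq:schwarzian},
$Sh\ge SH$ on $(0,\tilde s_1)$. On this interval the positive functions
$\varphi=(h')^{-1/2}$ and $\Phi=(H')^{-1/2}$ satisfy
$\varphi''=-\frac12(Sh)\varphi$ and $\Phi''=-\frac12(SH)\Phi$. Hence
$W=\varphi\Phi'-\varphi'\Phi$ satisfies
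\[
W'=\tfrac12(Sh-SH)\varphi\Phi\ge0.
\]
The poles of $h'$ and $H'$ are double. So $\varphi$ and $\Phi$ extend smoothly to
$[0,\tilde s_1]$, with
\[
\varphi(0)=\Phi(0)=\Phi(\tilde s_1)=0,\qquad \Phi'(\tilde s_1)<0<\varphi(\tilde s_1).
\]
Then $W(0)=0>W(\tilde s_1)$, a contradiction.

The functions $\psi(1/w)$ and $\Psi(1/w)$ are reactance functions with the
reciprocal frequencies, and they satisfy the same hypothesis. This gives
$s_d\ge\tilde s_m$.
\end{proof}

\begin{proposition}
\label{prop:spread}
Let $m\ge2$ and let $u_1<\dots<u_m$ solve \eqref{eq:equil}. Then
$e^{2(u_m-u_1)}\ge\gamma_{m+1}$. The inequality is strict unless all the $z_j$ are
equal.
\end{proposition}

\begin{proof}
For a strictly increasing vector $x\in\mathbb{R}^m$ define
\[
T_i(x)=(2m+1)\tanh x_i-2\sum_{l\ne i}\coth(x_i-x_l).
\]
Write $i'=m+1-i$. Let $\mathcal{C}$ be the closed convex cone of all
$\xi\in\mathbb{R}^m$ with $\xi_1\le\dots\le\xi_m$ and $\xi_{i'}=-\xi_i$.

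\emph{Step 1: the model configuration.} In Lemma~\ref{lem:newman} take $k=m+1$ and
all $w_j=1$. The frequencies are $e^{u_i^*}$, where
$u_i^*=\log\tan\frac{i\pi}{2m+2}$, and
\[
\psi_P'(w)=\frac{8(m+1)(w^2-1)^{2m+1}}{(P(w)-P(-w))^2}.
\]
A derivative has no residues, so $T(u^*)=0$ by Lemma~\ref{lem:stieltjes}. Note that
$u^*\in\mathcal{C}$ and $e^{2(u_m^*-u_1^*)}=\gamma_{m+1}$.

\emph{Step 2: symmetrization.} Put $\bar u_i=(u_i-u_{i'})/2$. The vector $\bar u$
is strictly increasing, lies in $\mathcal{C}$, and has
$\bar u_m-\bar u_1=u_m-u_1$. We claim that
\begin{equation}
\label{eq:super}
\xi\cdot T(\bar u)\ge0\quad\text{for all }\xi\in\mathcal{C},
\end{equation}
with strict inequality if $\xi\ne0$ and the $z_j$ are not all equal.

Multiply \eqref{eq:equil} by $\xi_i$ and sum over $i$:
\begin{equation}
\label{eq:tested}
\sum_j\sum_{i>i'}\xi_i\left(\tanh(u_i-z_j)-\tanh(u_{i'}-z_j)\right)
=2\sum_{i<l}(\xi_l-\xi_i)\coth(u_l-u_i).
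\end{equation}
For $i>i'$ we have $\xi_i\ge0$ and
\[
\tanh(u_i-z)-\tanh(u_{i'}-z)
=\frac{2\sinh2\bar u_i}{\cosh2\bar u_i+\cosh(u_i+u_{i'}-2z)}\le2\tanh\bar u_i,
\]
with equality only at $z=(u_i+u_{i'})/2$. So the left side of \eqref{eq:tested} is
at most $(2m+1)\sum_{i=1}^m\xi_i\tanh\bar u_i$. If $\xi\ne0$, then $\xi_m>0$, and
this bound is strict unless all $z_j$ equal $(u_1+u_m)/2$.

On the right side, the pairs $(i,l)$ and $(l',i')$ have the same weight
$\xi_l-\xi_i\ge0$. The mean of $u_l-u_i$ and $u_{i'}-u_{l'}$ is
$\bar u_l-\bar u_i$. Since $\coth$ is convex on $(0,\infty)$, the right side is at
least $2\sum_{i<l}(\xi_l-\xi_i)\coth(\bar u_l-\bar u_i)$. The claim follows.

\emph{Step 3: an invariant cone.} Let $u^\tau=(1-\tau)u^*+\tau\bar u$ for
$0\le\tau\le1$. These are strictly increasing vectors of $\mathcal{C}$.
Integrating the Jacobian of $T$ along them gives $T(\bar u)=M(\bar u-u^*)$, where
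\[
(M\xi)_i=\lambda_i\xi_i+\sum_{l\ne i}\nu_{il}(\xi_i-\xi_l),
\]
\[
\lambda_i=\int_0^1\frac{(2m+1)\,d\tau}{\cosh^2u_i^\tau},\qquad
\nu_{il}=\int_0^1\frac{2\,d\tau}{\sinh^2(u_i^\tau-u_l^\tau)}.
\]
The matrix $M$ is symmetric and positive definite. We show that
$M^{-1}\mathcal{C}\subset\mathcal{C}$.

Let $\xi\in\mathcal{C}$. As $\lambda_{i'}=\lambda_i$ and $\nu_{i'l'}=\nu_{il}$, we
have $(M\xi)_{i'}=-(M\xi)_i$. Fix $i<m$, put $\delta=\xi_{i+1}-\xi_i\ge0$, and
estimate the terms of $(M\xi)_{i+1}-(M\xi)_i$. First,
\[
\lambda_{i+1}\xi_{i+1}-\lambda_i\xi_i\le\max\{\lambda_i,\lambda_{i+1}\}\,\delta.
\]
Indeed, if $i>m/2$, then $\lambda_{i+1}\le\lambda_i$ and $\xi_{i+1}\ge0$. If
$i<m/2$, then $\lambda_i\le\lambda_{i+1}$ and $\xi_i\le0$. If $i=m/2$, then
$\lambda_i=\lambda_{i+1}$. Next, for $l\ne i,i+1$,
\begin{align*}
\nu_{i+1,l}(\xi_{i+1}-\xi_l)-\nu_{il}(\xi_i-\xi_l)
&=\nu_{il}\delta+(\nu_{i+1,l}-\nu_{il})(\xi_{i+1}-\xi_l)\\
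&\le\nu_{il}\delta,
\end{align*}
because $\nu_{i+1,l}\le\nu_{il}$ for $l<i$ and $\nu_{i+1,l}\ge\nu_{il}$ for
$l>i+1$. The two remaining terms add up to $2\nu_{i,i+1}\delta$. Therefore
\[
(M\xi)_{i+1}-(M\xi)_i\le C(\xi_{i+1}-\xi_i),
\]
with $C$ independent of $\xi$ and $i$. For small $\varepsilon>0$, the matrix
$I-\varepsilon M$ thus maps $\mathcal{C}$ into itself and has norm less than $1$.
Hence $M^{-1}=\varepsilon\sum_{r\ge0}(I-\varepsilon M)^r$ maps $\mathcal{C}$ into
itself.

\emph{Step 4: conclusion.} Let $\xi=M^{-1}(-1,0,\dots,0,1)$, a nonzero element of
$\mathcal{C}$. Since $M$ is symmetric,
\[
(u_m-u_1)-(u_m^*-u_1^*)=M\xi\cdot(\bar u-u^*)=\xi\cdot T(\bar u),
\]
and \eqref{eq:super} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:stat} it suffices to consider $N$ distinct stationary
functions, $2\le N<\infty$, and to show that $N\le2k-1$ and that at most $k$ of
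them are weak local minimizers.

Restrict $\J_\Delta$ and $\J_\nabla$ to the affine span of these functions. Its
dimension is finite and at most $n$. The restrictions are strictly convex
quadratic polynomials, so they attain their minima, which are positive. Place the
origin at the minimizer of $\J_\nabla$ and diagonalize $Q_\Delta$ with respect to
$Q_\nabla$. The restrictions take the form \eqref{eq:FG}, with
$c\le p_i\le\gamma c$. Our $N$ functions are critical points of $FG$, and the weak
local minimizers among them are local minimizers of $FG$.

Let $\psi$ be given by \eqref{eq:psi}, and let $e^{z_1},\dots,e^{z_{2m+1}}$ be the
positive zeros of $\psi'$, with multiplicity. By Lemma~\ref{lem:red} and
\eqref{eq:count}, $N\le2m+1$, $m\le n$, and the $z_j$ are not all equal. Two local
minimizers of $\psi$ are separated by a local maximizer, so there are at most
$m+1$ of them. It remains to prove that $m+1\le K(\gamma)$.

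This is clear for $m\le1$. For $m\ge2$, Lemma~\ref{lem:stieltjes} provides a
solution $u$ of \eqref{eq:equil} and a reactance function $\Psi$ with frequencies
$e^{u_i}$. The zeros of $\Psi'$ in $\mathbb{H}$ are exactly the $e^{z_j}$, so
$\psi'/\Psi'$ is holomorphic there. Propositions~\ref{prop:compare} and
\ref{prop:spread} give
\[
\gamma\ge\frac{\max_ip_i}{\min_ip_i}\ge e^{2(u_m-u_1)}>\gamma_{m+1}.
\]
Hence $m+1\le K(\gamma)$.

\smallskip
(ii) Apply Lemma~\ref{lem:newman} with distinct $w_1,\dots,w_k$ close to $1$. As
they tend to $1$, the ratio $(s_{k-1}/s_1)^2$ tends to $\gamma_k$, which is less
than $\gamma$ if $k\ge3$. If $k=2$, the ratio equals $1$. So we can fix the $w_j$
with $(s_{k-1}/s_1)^2\le\gamma$.

Let $A,B,r_i$ be the coefficients of $\psi_P$, and put $p_i=s_i^2$ and
$c_i=\sqrt{r_i}/s_i$ for $i<k$. Then \eqref{eq:psi} equals $\psi_P$. This function
has $k$ global minimizers and a local maximizer between any two consecutive ones.
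By \eqref{eq:count} it has no other positive critical points. So $FG$ has exactly
$2k-1$ critical points, and exactly $k$ of them are global minimizers. We now
realize $FG$ as a problem \eqref{eq:P} with $y_a=y_b=0$.

\emph{Finite time scales.} Let $a=t_0<\dots<t_{n+1}=b$. Put $p_i=p_1$ and $c_i=0$
for $k\le i\le n$, which does not change \eqref{eq:psi}. For $1\le i\le n$ set
\[
L_\Delta(t_{i-1},y,v)=\frac A{b-a}+\frac{p_i(y-c_i)^2}{t_i-t_{i-1}},\qquad
L_\nabla(t_{i+1},y,v)=\frac B{b-a}+\frac{y^2}{t_{i+1}-t_i}.
\]
At the remaining times keep only the terms $A/(b-a)$ and $B/(b-a)$. Then
$\J_\Delta=F$ and $\J_\nabla=G$ in the variables $x_i=y(t_i)$, and
Lemma~\ref{lem:stat} finishes this case.

\emph{Infinite time scales.} There is a finite measure $\omega$ on $[a,b]$, with
infinite support, whose atoms are all isolated points of $[a,b]$. Indeed, if there
are infinitely many isolated points, give them summable positive masses.
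Otherwise the non-isolated points form a nonempty perfect set, which carries a
probability measure without atoms.

The function $\theta(t)=\omega([a,t])$ is continuous on the time scale and takes
infinitely many values. On $[a,b]_\kappa$ we have $\theta(\rho(t))=\omega([a,t))$,
which is also continuous. Hence the delta primitive of $\chi\circ\theta$ belongs
to $C^1_\diamond$ for every continuous $\chi:\mathbb{R}\to\mathbb{R}$.

Choose disjoint compact real intervals $I_1,\dots,I_{k-1}$, each containing in its
interior two values taken by $\theta$ on $[a,b)$. The functions
$\chi\circ\theta$, with $\chi$ smooth and supported in $I_i$, span a space of
dimension at least two on $[a,b)$. So one of them, $e_i$, satisfies
\[
\int_a^be_i\,\Delta t=0,\qquad\int_a^be_i^2\,\Delta t=1.
\]
Each $e_i$ is the delta derivative of a variation, and $e_ie_l=0$ for $i\ne l$.
Let $p=\chi_0\circ\theta$, where $\chi_0$ is smooth, takes values in
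$[p_1,p_{k-1}]$, and equals $p_i$ on $I_i$. Then $pe_i=p_ie_i$. Define
\[
L_\Delta=\frac A{b-a}+p(t)\Big(v-\sum_ic_ie_i(t)\Big)^2,\qquad
L_\nabla=\frac B{b-a}+v^2.
\]
By \eqref{eq:shift}, $\int_a^b(y^\nabla)^2\nabla t=\int_a^b(y^\Delta)^2\Delta t$.
So the problem belongs to $\mathcal{Q}(\gamma)$.

For admissible $y$ write $y^\Delta=\sum_ix_ie_i+\eta^\Delta$, where $\eta$ is a
variation with $\int_a^be_i\eta^\Delta\Delta t=0$ for all $i$. Then
\[
\J_\Delta(y)=F(x)+\int_a^bp\,(\eta^\Delta)^2\Delta t,\qquad
\J_\nabla(y)=G(x)+\int_a^b(\eta^\Delta)^2\Delta t.
\]
Thus $y$ is a global minimizer exactly when $\eta=0$ and $x$ minimizes $FG$. If
$y$ is stationary, varying it in the direction $\eta$ shows that $\eta=0$, and
then $x$ is critical for $FG$. Conversely, if $\eta=0$ and $x$ is critical, the
left side of \eqref{eq:EL2} is $\sum_i\partial_i(FG)(x)\,e_i(t)=0$. The left side
of \eqref{eq:EL1} is the same sum at $\rho(t)$. So there are exactly $2k-1$
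extremals.
\end{proof}

\begin{remark}
On a real interval one can take $\theta(t)=t-a$. The Lagrangians in (ii) are then
of class $C^\infty$ in all variables.
\end{remark}

For fixed Lagrangians we obtain one bound for all time scales.

\begin{corollary}
Let $L_\Delta$ and $L_\nabla$ be positive and satisfy
Definition~\ref{def:Q}(i) for all real $t$ from $a$ to $b$. Suppose that their
homogeneous parts of degree two lie between $C_1v^2$ and $C_2(y^2+v^2)$, where
$C_1>0$. Then, on every time scale with endpoints $a$ and $b$, problem
\eqref{eq:P} has at most $2K(\gamma)-1$ extremals, where
$\gamma=\left(C_2(1+(b-a)^2)/C_1\right)^2$.
\end{corollary}

\begin{proof}
For a variation $\eta$ let
$V=\int_a^b(\eta^\Delta)^2\Delta t=\int_a^b(\eta^\nabla)^2\nabla t$. Since
$\eta^2\le(b-a)V$, both $Q_\Delta(\eta)$ and $Q_\nabla(\eta)$ lie between $C_1V$
and $C_2(1+(b-a)^2)V$.
\end{proof}

\begin{remark}
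The proof of (i) applies to any two positive, strictly convex quadratic
polynomials on $\mathbb{R}^n$. For equal sample sizes, the Behrens-Fisher
likelihood equations are the critical point equations of the product of two such
polynomials \cite[Proposition~2.1]{BHR}. Their quadratic parts are given by
$S_1^{-1}$ and $S_2^{-1}$, where $S_1,S_2$ are the sample covariance matrices,
assumed nonsingular. In every dimension these equations therefore have at most
$2K(\gamma)-1$ real solutions, where $\gamma$ is the ratio of the extreme
eigenvalues of $S_1^{-1}S_2$.
\end{remark}

\begin{example}
\rm Let $\alpha>3$ and $A=\alpha/(\alpha^2-1)$. On $\{0,1,2,3\}$ consider the
following functional, which has the form \eqref{eq:J} as in the proof above:
\[
\J(y)=\left(A+\alpha(y(1)-1)^2+(y(2)-1)^2\right)\left(A+y(1)^2+\alpha y(2)^2\right).
\]
The problem belongs to $\mathcal{Q}(\alpha^2)$. After rescaling $y(2)$, its
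function \eqref{eq:psi} is $2\alpha A\,\psi_P$, with
$P(w)=(w^3+\alpha w^2+\alpha w+1)^2$. So there are three global minimizers,
\[
y(1)=\frac\alpha{\alpha+w^2},\quad y(2)=\frac1{1+\alpha w^2},\qquad
\text{where $w=1$ or $w+\frac1w=\alpha-1$.}
\]
By Theorem~\ref{thm:main}, no problem in $\mathcal{Q}(9)$ has three local
minimizers, whatever the time scale.
\end{example}

The comparability of the second variations cannot be dropped.

\begin{example}
\label{ex:cont}
\rm On the real interval $[0,1]$ let $L_\Delta=t(y+tv)^2$, $L_\nabla=ty^2$,
$y(0)=0$ and $y(1)=1$. Both factors are positive, and both second variations are
positive definite. By the Cauchy-Schwarz inequality,
\[
\J(y)\ge\left(\int_0^1ty\,(ty)'\,dt\right)^2=\frac14.
\]
Equality holds for $y(t)=t^r$ with any $r\ge1$. So there is a continuum of global
minimizers.
\end{example}

Nor can the degree be raised to four, even if the second variations are equal. The
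next construction folds an interval once at each time step, with geometrically
decreasing weights. This device is familiar from the Klee-Minty cube; compare
\cite{GHOT}.

\begin{proposition}
\label{prop:quartic}
Let $n<\infty$ and $y_a=y_b=0$. There are Lagrangians that are positive, strictly
convex quartic polynomials in $(y,v)$, such that $\J_\Delta-\J_\nabla$ is linear
and problem \eqref{eq:P} has at least $2^n$ strict local minimizers.
\end{proposition}

\begin{proof}
Let $\delta=10^{-3}$, $\varepsilon=10^{-4}$, and
\begin{gather*}
Z(x,z)=x^2+\delta z^2-z-3,\qquad q(x)=507x^2-x^4/6,\\
\ell(x,z)=Z(x,z)^2+q(x)-\varepsilon q(z).
\end{gather*}
The second derivative of $\ell$ in the direction $(\alpha,\beta)$ is
\[
2\left(2x\alpha+(2\delta z-1)\beta\right)^2+(4Z+1014-2x^2)\alpha^2
+(4\delta Z-1014\varepsilon+2\varepsilon z^2)\beta^2.
\]
Use $4Z\ge4x^2-1012$ in the second term and $Z\ge-|z|-3$ in the third. Since
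$2(2X+Y)^2+2X^2\ge\frac25Y^2$, the expression is at least
\[
2\alpha^2+\left(\tfrac25-\tfrac{28}5\delta|z|+2\varepsilon z^2-12\delta
-1014\varepsilon\right)\beta^2\ge2\alpha^2+\tfrac15\beta^2.
\]
So $\ell$ is strongly convex, and hence bounded below. For small $\tau>0$ the
quartics
\begin{align*}
\ell_0^\pm(x,z)&=\tfrac78+x^2\pm z+\left(\tfrac12-507\tau^2\right)z^2+\tfrac1{24}z^4,\\
\ell_i^\pm(x,z)&=\tfrac1{8n}+\tau^4\varepsilon^{i-1}\ell(x/\tau,z/\tau),\qquad1\le i\le n,
\end{align*}
are positive and strictly convex. With $a=t_0<\dots<t_{n+1}=b$ and
$\mu_i=t_{i+1}-t_i$, set
\[
L_\Delta(t_i,y,v)=\frac{\ell_i^+(y-\mu_iv,y)}{\mu_i},\qquad
L_\nabla(t_{i+1},y,v)=\frac{\ell_i^-(y,y+\mu_iv)}{\mu_i}
\]
for $0\le i\le n$. The Lagrangians $L_\Delta(b,\cdot,\cdot)$ and
$L_\nabla(a,\cdot,\cdot)$ play no role.

Write $y(t_i)=\tau x_i$, so that $x_0=x_{n+1}=0$, and let
$\Lambda(x)=\sum_{i=1}^n\varepsilon^{i-1}Z(x_i,x_{i+1})^2$. The terms with $q$
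telescope, and $\J_\Delta$ and $\J_\nabla$ are equal to
\[
1+\tfrac12\tau^2x_1^2-\tfrac18\tau^4x_1^4+\tau^4\Lambda(x)\pm\tau x_1.
\]
Their difference is $2y(t_1)$. Their product satisfies
\[
\frac{\J-1}{2\tau^4}=\Lambda(x)+\tau^2\Lambda_1(\tau,x)
\]
for a polynomial $\Lambda_1$.

If $|z|\le5/2$, the equation $Z(x,z)=0$ has two nonzero roots $x$, both with
$|x|\le5/2$. Solving backwards from $x_{n+1}=0$ gives $2^n$ zeros of $\Lambda$. At
each of them the Jacobian of $(Z(x_i,x_{i+1}))_{i=1}^n$ is triangular, with
diagonal entries $2x_i\ne0$. So the Hessian of $\Lambda$ is positive definite
there. By the implicit function theorem, these $2^n$ strict local minimizers
persist for small $\tau>0$.
\end{proof}

\section{Conclusion}

For quadratic problems in the class $\mathcal{Q}(\gamma)$, the Euler-Lagrange
equations of \cite{MT} leave at most $2k-1$ candidates, where
$k=\min\{K(\gamma),n+1\}$, and this is attained on every time scale with an
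interior point. Since $k$ of the candidates can be global minimizers, no necessary
condition can reduce the list below $k$ in the worst case. In this sense those
equations are within a factor of two of the best possible. The bound in terms of
$\gamma$ is special to degree two: for convex quartic Lagrangians, any necessary
condition for local optimality must sometimes admit $2^n$ candidates on a time
scale with $n$ interior points.

\begin{thebibliography}{99}

\bibitem{AG}
F. M. Atici and G. Sh. Guseinov, On Green's functions and positive solutions for
boundary value problems on time scales, J. Comput. Appl. Math. 141 (2002), 75--99.

\bibitem{Bohner}
M. Bohner, Calculus of variations on time scales, Dynam. Systems Appl. 13 (2004),
339--349.

\bibitem{BHR}
M.-L. G. Buot, S. Ho\c{s}ten and D. St. P. Richards, Counting and locating the
solutions of polynomial systems of maximum likelihood equations, II: the
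Behrens-Fisher problem, arXiv:0709.0957.

\bibitem{CV}
A. Cabada and D. R. Vivero, Expression of the Lebesgue $\Delta$-integral on time
scales as a usual Lebesgue integral; application to the calculus of
$\Delta$-antiderivatives, Math. Comput. Modelling 43 (2006), 194--207.

\bibitem{CLP}
E. Castillo, A. Luce\~no and P. Pedregal, Composition functionals in calculus of
variations. Application to products and quotients, Math. Models Methods Appl. Sci.
18 (2008), 47--75.

\bibitem{CHKS}
F. Catanese, S. Ho\c{s}ten, A. Khetan and B. Sturmfels, The maximum likelihood
degree, Amer. J. Math. 128 (2006), 671--697.

\bibitem{DT}
M. Dryl and D. F. M. Torres, The delta-nabla calculus of variations for
composition functionals on time scales, arXiv:1211.4368.

\bibitem{GHOT}
B. G\"artner, C. Helbling, Y. Ota and T. Takahashi, Large shadows from sparse
inequalities, arXiv:1308.2495.

\bibitem{GMT}
E. Girejko, A. B. Malinowska and D. F. M. Torres, A unified approach to the
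calculus of variations on time scales, arXiv:1005.4581.

\bibitem{KK}
H. Konno and T. Kuno, Linear multiplicative programming, Math. Programming 56
(1992), 51--64.

\bibitem{KR}
D. Kraus and O. Roth, Maximal Blaschke products, arXiv:1303.6769.

\bibitem{MT}
A. B. Malinowska and D. F. M. Torres, The delta-nabla calculus of variations,
Fasc. Math. 44 (2010), 75--83.

\bibitem{MTiso}
A. B. Malinowska and D. F. M. Torres, Delta-nabla isoperimetric problems,
arXiv:1010.2956.

\bibitem{MartinsT}
N. Martins and D. F. M. Torres, Calculus of variations on time scales with nabla
derivatives, Nonlinear Anal. 71 (2009), e763--e773.

\bibitem{Nehari}
Z. Nehari, A generalization of Schwarz' lemma, Duke Math. J. 14 (1947),
1035--1049.

\bibitem{Newman}
D. J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964),
11--14.

\bibitem{RR}
S. Ray and D. Ren, On the upper bound of the number of modes of a multivariate
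normal mixture, J. Multivariate Anal. 108 (2012), 41--52.

\bibitem{SW}
G. Semmler and E. Wegert, Finite Blaschke products with prescribed critical
points, Stieltjes polynomials, and moment problems, arXiv:1703.01126.

\end{thebibliography}

\end{document}
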